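# Dominance of the Burdett–Johnson function for short items with concave demands

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dual feasible functions give fast lower bounds for the cutting stock problem, but the usual families can be weaker than the linear programming bound. We identify large classes on which nothing is lost. Let $p$ be the integer part of the ratio of the stock length to the average item length. Suppose that the item lengths are consecutive integers, that the demands lie between a concave sequence and $R$ times that sequence, and that $p\ge 3R$. Then one Burdett–Johnson function with an explicit parameter attains the linear programming bound, so it dominates every dual feasible function. For length densities whose $k$-th root is concave, $k\ge1$, this family is exact when $p\ge k+2$. For log-concave densities with $p\ge3$, its worst relative gap is $e^{-p+O(\log p)}$. Finally, for lengths uniform on any interval of integers, we determine whether the expected waste of an optimal packing of $n$ items is bounded, of order $\sqrt n$, or linear.

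**Key-Words:** Dual feasible functions; Dominance; Cutting stock; Concave demands; Perfect packing; Complete mixability.

## 1 Introduction

A *dual feasible function (DFF)* is a map $f:[0,1]\to[0,1]$ with $\sum f(x_i)\le1$ whenever $\sum x_i\le 1$. Every DFF lies below a pointwise maximal one, called an *MDFF*. An MDFF is nondecreasing and satisfies $f(x)+f(1-x)=1$ and $f(x)\le 2x$; see [13].

We describe a demand by a nonzero finite measure $\mu$ on $(0,L]$, where $L$ is the stock length. An instance of the one-dimensional cutting stock problem (1D-CSP) is the case of finite support. Put

$$z[f]:=\int f(x/L)\,d\mu(x),\qquad z^*:=\sup\{z[f]: f \text{ is an MDFF}\}.$$

For an instance, $z^*$ is the value of the Gilmore–Gomory linear program [7]. Indeed, each DFF gives a dual solution, and dual prices $y_i$ for the lengths $l_i$ give the DFF $x\mapsto\max(\{0\}\cup\{y_i:l_i\le Lx\})$.

The function of Burdett and Johnson [1], with parameter $C\ge1$, is the MDFF

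$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\max\left\{0,\frac{\operatorname{frac}(Cx)-\operatorname{frac}(C)}{1-\operatorname{frac}(C)}\right\}\right),$$

where $\operatorname{frac}(x)=x-\lfloor x\rfloor$. We write $z_{BJ}:=\sup_C z[f_{BJ,1}(\cdot;C)]$.

Rietz, Alves and Valério de Carvalho [13] proved that, on integer data, this family dominates that of Fekete and Schepers but does not dominate all MDFFs. They selected $C$ by a heuristic. This leaves two questions: on which instances can no DFF do better, and which parameter should then be used?

The closest earlier results concern uniform distributions. Lueker [10] found the asymptotic optimum for many continuous uniform distributions by matching a DFF with a packing, and we follow this primal–dual scheme. Rhee and Talagrand [14] exhibited a class of perfectly packable distributions and deduced which continuous uniform ones pack perfectly. Coffman et al. [2] classified the optimal waste for lengths uniform on $\{1,\dots,j\}$. Intervals $\{h,\dots,j\}$ with $h>1$ have been decided one at a time by linear programming [4].

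A related line of work asks when $q$ copies of a random variable can be coupled to have a constant sum. Such couplings are known for monotone densities under a condition on the mean [15], for concave densities when $q\ge3$ [11], and for densities that are at least $3/q$ times the uniform one [12]. Lemma 3 below is a common discrete extension of the last two results.

Let

$$N:=\mu((0,L]),\qquad S:=\int x\,d\mu,\qquad p:=\lfloor NL/S\rfloor .$$

Section 2 proves that $f_{BJ,1}$, with an explicit parameter, attains $z^*$ if the lengths are consecutive integers, the demands are within a factor $R$ of a concave sequence, and $p\ge3R$. Section 3 treats densities with $p\ge 3$. It finds the exact threshold $p\ge k+2$ when the $k$-th root is concave, and the exact exponential rate of the gap in the log-concave case. Section 4 classifies the optimal waste for all discrete uniform distributions on intervals, and Section 5 concludes.

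## 2 Dominance for integer data

### 2.1 The choice of the parameter

For $0\le u\le N$, the *lowest part of mass $u$* consists of the shortest items of $\mu$, with an atom split if necessary. Let $\lambda(u)$ be its total length. The function $\lambda$ is continuous, and $\lambda(u)/u$ is nondecreasing. Define

$$u^*:=\max\{u:(p+1)\lambda(u)\le uL\},\qquad z_0:=\max\left\{\frac SL,\ \frac{u^*}{p+1}+\frac{N-u^*}{p}\right\}. \tag{1}$$

Since $(p+1)S>NL$, we have $u^*<N$ and $(p+1)\lambda(u^*)=u^*L$. Counting bounds of this kind are familiar from parallel machine scheduling [5].

Let $t$ be the smallest point in the support of what remains when the lowest part of mass $u^*$ is removed. Put $C^*:=1$ if $z_0=S/L$, and $C^*:=L/t$ otherwise.

**Proposition 1.** *Every demand satisfies $z_{BJ}\ge z_0$. If its support is finite, then $z[f_{BJ,1}(\cdot;C^*)]\ge z_0$.*

*Proof.* The choice $C=1$ gives the identity and the value $S/L$, so assume $z_0>S/L$. The remainder then has mean below $L/p$, hence $t<L/p$. By the maximality of $u^*$, the remainder has no mass in $(0,L/(p+1)]$. Thus $t\ge L/(p+1)$, strictly so if the support is finite.

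Take $C\in(p,p+1)$ with $C\le L/t$. For $x\le L/C$ we have

$$f_{BJ,1}(x/L;C)\ge g_C(x):=\frac{Cx/L-C+p}{p(p+1-C)}, \tag{2}$$

and for $x\ge L/C$ we have $f_{BJ,1}(x/L;C)\ge1/p$. The affine function $g_C$ equals $1/(p+1)$ at $L/(p+1)$, so the lowest part contributes at least $u^*/(p+1)$.

If $t>L/(p+1)$, take $C=L/t$. The remainder then contributes at least $(N-u^*)/p$. If $t=L/(p+1)$, the same bound is obtained in the limit $C\uparrow p+1$. ∎

### 2.2 Cutting a concave demand

A sequence $c$ on $\{a,\dots,b\}$ is *concave* if $c(x-1)+c(x+1)\le2c(x)$ for $a<x<b$. Lowering an end value preserves this property.

In this subsection $\mu=V\omega$, where $V$ is positive and concave on an interval. The finite measure $\omega$ either has a density on that interval, or has positive weights on its integers, in which case $V$ is a sequence. A *piece* of $\mu$ is a measure $V'\omega$ with $0\le V'\le V$, where $V'$ is positive and concave on some interval and zero elsewhere. The zero measure counts as a piece. A lowest part and its complement are both pieces. We write $y_+:=\max\{y,0\}$.

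**Lemma 1.** *Let $0<u<N$ and $\lambda(u)\le M\le S-\lambda(N-u)$. Then $\mu$ is a sum of two pieces, the first having mass $u$ and total length $M$. If both inequalities for $M$ are strict, the first piece can be taken as $\min\{V,\ell\}_+\,\omega$ with $\ell$ affine.*

*Proof.* The two extreme values of $M$ are attained by the lowest and the highest part of mass $u$. For affine $\ell$, both $\min\{V,\ell\}_+$ and

$$V-\min\{V,\ell\}_+=\min\{V,V-\ell\}_+$$

define pieces.

Given a slope $s$, choose the intercept of $\ell$ so that the first piece has mass $u$. By monotonicity in the intercept, the piece does not depend on this choice. Its total length $M(s)$ is continuous, because along a convergent sequence of slopes the intercepts are bounded and each of their limit points is admissible.

The points with $0<\ell<V$ lie in an interval of length at most $(\sup V)/|s|$. Hence $M(s)\to\lambda(u)$ as $s\to-\infty$, and $M(s)\to S-\lambda(N-u)$ as $s\to\infty$. The intermediate value theorem finishes the proof. ∎

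**Proposition 2.** *There are pieces $\nu_p,\nu_{p+1}$ with sum $\mu$ and masses $N_p,N_{p+1}$, such that each nonzero $\nu_q$ has mean at most $L/q$ and*

$$\frac{N_p}{p}+\frac{N_{p+1}}{p+1}=z_0 .$$

*Proof.* The decreasing function $u\mapsto u/(p+1)+(N-u)/p$ takes the value $S/L$ at

$$u_0:=(p+1)(N-pS/L)\in[0,N). \tag{3}$$

Thus $z_0$ is its value at $\min\{u_0,u^*\}$.

If $u^*\le u_0$, let $\nu_{p+1}$ be the lowest part of mass $u^*$. Its complement has total length $S-u^*L/(p+1)\le(N-u^*)L/p$, as required.

If $0=u_0<u^*$, take $\nu_p=\mu$. If $0<u_0<u^*$, then

$$\lambda(u_0)\le \frac{u_0L}{p+1}<\frac{u_0S}{N}\le S-\lambda(N-u_0).$$

Lemma 1 gives a piece of mass $u_0$ and mean $L/(p+1)$. By (3), the complementary piece has mean $L/p$. ∎

### 2.3 Patterns with a fixed number of items

A *$(q,r)$-pattern* is a list of $q$ integers with sum $r$, identified with its vector of multiplicities. A sequence is *$(q,r)$-mixable* if it is a nonnegative combination of such patterns. Translating or reflecting the integers preserves this notion, with $r$ changed accordingly. The *mean* of a sequence $d$ is $\sum xd(x)/\sum d(x)$.

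Every positive concave sequence $d$ on $\{0,\dots,m\}$ satisfies

$$\operatorname{mean}(d)>\frac{m-1}{3}. \tag{4}$$

This is trivial for $m=0$. For $m\ge1$, subtract from $d$ the multiple of $m-x$ with the same mass, whose mean is $(m-1)/3$. The difference is concave, has sum zero and is positive at $m$. It is therefore positive exactly on a final segment, which proves (4).

**Lemma 2.** *Let $q\ge3$ and $r$ be integers. A positive concave sequence $d$ on $\{0,\dots,m\}$ with mean $r/q$ is $(q,r)$-mixable.*

*Proof.* We use induction on $m$, the case $m=0$ being clear. By (4), its reflection and the integrality of $r$, we have $m\le r\le(q-1)m$. We construct a positive *convex* sequence $\sigma$ that is a sum of $(q,r)$-patterns.

1. Let $r=m$. Take all ordered triples of nonnegative integers with sum $m$, each padded with $q-3$ zeros. Then $\sigma(x)=3(m+1-x)$, apart from an additional nonnegative weight at $0$. The case $r=(q-1)m$ follows by reflection.

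2. Let $m<r<(q-1)m$. For each $y\in\{0,\dots,m-1\}$, choose $y'$ in the same set with $y+y'\equiv r \pmod m$. The integer $i=(r-y-y')/m$ satisfies $-1<i<q-1$. Let $P_y$ consist of $y$, $y'$, $i$ copies of $m$ and $q-2-i$ further zeros. For $\sigma=\sum_yP_y$ we have $\sigma(x)=2$ when $0<x<m$. Counting the total length and the number of items gives
$$\sigma(m)=r-m+1\ge2,\qquad \sigma(0)=(q-1)m-r+1\ge2 .$$

Let $\alpha=\min_x d(x)/\sigma(x)$. The sequence $d'=d-\alpha\sigma$ is concave and nonnegative, and it vanishes somewhere. Either it is zero, or it is positive on a shorter interval and has mean $r/q$. The induction hypothesis applies. ∎

For $R\ge1$, call $d$ *$R$-concave* if $c\le d\le Rc$ for some positive concave sequence $c$ on the same interval. The next proof starts with a localization argument in the style of [6, 9]. It then uses three items to correct the sum of the others, an idea suggested by [12].

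**Lemma 3.** *Let $q\ge3R$ and $r$ be integers. An $R$-concave sequence $d$ on $\{0,\dots,m\}$ with mean $r/q$ is $(q,r)$-mixable.*

*Proof.* By Lemma 2 we may assume $q>3$. Write $d=Wc$ with $1\le W\le R$.

**A.** We first reduce to affine $c$. Suppose that $c$ has a kink at $x_0$, that is, a negative second difference. Some nonzero combination $g$ of $1$, $x$ and $|x-x_0|$ satisfies $\sum Wg=\sum xWg=0$. It takes both signs.

Move from $c$ in each of the directions $\pm g$ until the kink at $x_0$ disappears or a value reaches zero. No other second difference changes. This writes $c$ as a convex combination of two nonnegative concave sequences with the same $W$-weighted mean, each with fewer kinks or a shorter support. By induction it suffices to treat affine $c$, and by reflection we may take $c$ nonincreasing.

**B.** Normalize so that $\sum d=q$. Then $\sum c\ge q/R\ge3$. Scale $c$ down to mass $3$, and put $w=d-c\ge0$, which has mass $q-3$.

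Let $Q$ be the nondecreasing quantile function of $w$ on $(0,q-3)$, and let $U$ be uniform on $(0,1)$. The random list

$$Q(U),\ Q(U+1),\ \dots,\ Q(U+q-4)$$

has expected multiplicities $w$. Since $Q(U'+i)\le Q(U+i+1)$ for all $U,U'\in(0,1)$, any two values of its sum differ by at most $m$. Let $s$ be $r$ minus this sum. Then $s$ is an integer random variable with expectation $\bar s=3\operatorname{mean}(c)$.

It suffices to write $c=\sum_v c_v$, where $c_v$ is $(3,v)$-mixable and has mass $3\Pr(s=v)$. Indeed, when $s=v$ we can then append a random triple from the decomposition of $c_v$. The result is a random $(q,r)$-pattern with expected multiplicities $w+c=d$.

**C.** The law of $s$ is a mixture of laws with expectation $\bar s$, each carried by at most two of its values. The decomposition required in B is preserved under mixtures, so we treat these laws separately. For one value, Lemma 2 applies.

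Consider two values $s_1<\bar s<s_2$ with probabilities $\theta$ and $1-\theta$. We claim that the lowest part of $c$ of mass $3\theta$ has mean at most $s_1/3$. Suppose not. Then its complement has mean below $s_2/3$. Let $\tau$ be the smallest point of the complement.

The lowest part is nonincreasing on $\{0,\dots,\tau\}$, so $s_1<3\tau/2$. By (4), applied to the complement, $s_2>3\tau+(m-\tau-1)$, and hence $s_2\ge m+2\tau$. This gives $s_2-s_1>m$, a contradiction.

Lemma 1 now splits $c$ into concave pieces of masses $3\theta$ and $3(1-\theta)$, with means $s_1/3$ and $s_2/3$. Lemma 2 applies to both. ∎

### 2.4 $f_{BJ,1}$ versus all MDFFs

**Theorem 1.** *Consider a 1D-CSP instance with integer stock length $L$ and positive demands $d(x)$ for the consecutive integer lengths $x=a,\dots,b$. Assume one of the following:*

1. *$d$ is $R$-concave and $p\ge3R$;*
2. *$d$ is concave and $b\le L/2$.*

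*Then*

$$z^*=z[f_{BJ,1}(\cdot;C^*)]=\max\left\{\frac SL,\ \frac{u^*}{p+1}+\frac{N-u^*}{p}\right\}.$$

*The value and the parameter can be computed with $O(b-a+1)$ arithmetic operations.*

*Proof.* By Proposition 1 we need only show $z[f]\le z_0$ for each MDFF $f$. Write $d=Wc$ with $c$ concave and $1\le W\le R$, taking $R=1$ in case 2. Apply Proposition 2 with $V=c$ and weights $\omega=W$. Each nonzero piece $\nu_q$ is $R$-concave on its support. It suffices to prove that the average of $f(x/L)$ over $\nu_q$ is at most $1/q$.

This is clear if all lengths in $\nu_q$ are at most $L/q$, which covers $q=2$ in case 2. Otherwise $q\ge3R$, and we can delete a lowest part of $\nu_q$, possibly empty, so that the mean becomes exactly $L/q$. The result is still $R$-concave, and the average of $f$ has not decreased. By Lemma 3 the result is $(q,L)$-mixable. On each $(q,L)$-pattern the values $f(x/L)$ sum to at most $1$, which gives the required average.

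One pass through the lengths gives $N$, $S$ and $p$, and a second gives $u^*$ and $t$. ∎

For concave demands, case 1 only asks for an average length of at most $L/3$. The linear dependence on $R$ is necessary for the formula.

**Example.** Let $p\ge3$ be odd, $a>p$ and $L=p(a+1)$. Give the lengths $a,a+1,a+2$ the demands $R,1,R$. Then $z_0=S/L=(2R+1)/p$. Every pattern without waste has $p$ items, and an odd number of them have length $a+1$. Hence $z^*=z_0$ forces $p\ge2R+1$. In particular, for $p=3$ no factor $R>1$ can be allowed.

Call a demand *symmetric* if it is invariant under $x\mapsto L-x$. On such a demand every MDFF gives half the mass. Adding a symmetric demand therefore changes neither the optimal MDFFs nor the difference $z^*-S/L$.

**Corollary 1.** *If $L$ is an integer and the lengths $h,h+1,\dots,j\le L$ have equal demands, then some $f_{BJ,1}(\cdot;C)$ attains $z^*$.*

*Proof.* For $j\le L/2$, use Theorem 1. For $j>L/2$ and $h+j<L$, remove the symmetric block $\{L-j,\dots,j\}$ and apply Theorem 1 to $\{h,\dots,L-j-1\}$.

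For $h+j\ge L$, all lengths outside the possibly empty symmetric block $\{h,\dots,L-h\}$ exceed $L/2$. The MDFF with value $1$ on $(1/2,1]$ is then optimal. On integer data it agrees with $f_{BJ,1}(\cdot;2L/(L+1))$ by [13, Proposition 1]. ∎

## 3 Concave roots and log-concave densities

Now let $L=1$, and let $\mu$ be a probability measure with density $\rho$. Then $z^*$ is the almost sure limit of the optimal number of bins per item for independent samples from $\mu$. This follows from the Glivenko–Cantelli theorem, since MDFFs are monotone, and from the sublinear integrality gap [8].

For real $k\ge1$, let $\mathcal K_k$ be the class of densities on subintervals of $[0,1]$ whose $k$-th root is concave there. Let $\mathcal K_\infty$ be the class of log-concave densities on such intervals. We use two published results.

- **Localization** (Fradelizi and Guédon [6]). Fix $k\in[1,\infty]$, $\beta\in(0,1)$ and a continuous $f$. Among probability measures with mean at most $\beta$ that are point masses or belong to $\mathcal K_k$, the integral of $f$ is maximized by a point mass or by a *needle* with mean $\beta$. A needle has density $\ell^k$ on an interval, or $e^{\ell}$ if $k=\infty$, with $\ell$ affine.

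- **Monotone densities** (Wang and Wang [15]). Suppose that a probability density is monotone on its support $[a,b]$, and that its mean is at distance at least $(b-a)/q$ from both ends. Then there are $q$ random variables with this density whose sum is constant.

**Lemma 4.** *Let $q\ge3$ be an integer, $f$ an MDFF, and $\nu\in\mathcal K_k$ a probability measure with mean at most $1/q$. If $q\ge k+2$, then $\int f\,d\nu\le1/q$. If $k=\infty$, then $\int f\,d\nu\le(1+qe^{1-q})/q$.*

*Proof.* Extend $f$ by zero to the left. Its averages over $[x-\varepsilon,x]$ are continuous DFFs below $f$, and they converge to $f$ almost everywhere. So it suffices to treat continuous DFFs. Point masses in $[0,1/q]$ satisfy both bounds. By localization we may assume that $\nu$ is a needle with mean $1/q$.

Let $k$ be finite. If $\ell$ is nonincreasing on $[a,b]$, then $\ell(x)/(b-x)$ is nondecreasing. Comparison with the density proportional to $(b-x)^k$ places the mean between $a+(b-a)/(k+2)$ and the midpoint. The increasing case is the mirror image. For $q\ge k+2$ we thus obtain $q$ variables of law $\nu$ with sum $1$, and so $q\int f\,d\nu\le1$.

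Let $k=\infty$. A uniform needle has just been covered. Any other needle is an affine image of a standard exponential variable $Z$ conditioned on some interval $[0,T]$. The mean of $Z$ is

$$m_T=1-\frac{T}{e^T-1}.$$

Put $T_0=q-1$. Since $q(q-1)\le e^{q-1}-1$, we have $m_{T_0}\ge T_0/q$. The ratio $m_T/T$ is the mean of the density proportional to $e^{-Tx}$ on $[0,1]$, so it decreases with $T$. Hence the theorem on monotone densities applies whenever $T\le T_0$.

For $T>T_0$, put $\delta=m_T-m_{T_0}$. Then $0\le\delta\le T_0/(e^{T_0}-1)$. Conditioning on $Z\ge T-T_0$ increases the mean, which shows $\delta+T_0\le T$. The event $A=\{\delta\le Z\le\delta+T_0\}$ satisfies

$$\Pr(A)\ge(1-\delta)(1-e^{-T_0})\ge1-qe^{1-q}.$$

The conditional mean of $Z$ on $A$ is $\delta+m_{T_0}=m_T$. The item length therefore has conditional mean $1/q$ both on $A$ and on its complement. On $A$ the average of $f$ is at most $1/q$, by the case $T=T_0$. On the complement it is at most $2/q$, since $f(x)\le 2x$. The bound follows. ∎

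**Theorem 2.** *Let $\rho$ be a probability density on $[0,1]$ with $p\ge3$.*

1. *If $\rho\in\mathcal K_k$ with $1\le k\le p-2$, then $z^*=z_{BJ}=z_0$.*
2. *If $\rho$ is log-concave, then $z_0\le z_{BJ}\le z^*\le(1+pe^{1-p})\,z_0$.*

*Proof.* In case 1, apply Proposition 2 with $V=\rho^{1/k}$ and $\omega=V^{k-1}dx$. A piece has density $V^{k-1}V'$. Its $k$-th root is a weighted geometric mean of concave functions, so the piece lies in $\mathcal K_k$.

In case 2, take $V=1$ and $\omega=\rho\,dx$. The pieces are then log-concave.

Apply Lemma 4 to the normalized pieces with $q=p$ and $q=p+1$, noting that $qe^{1-q}$ decreases. This bounds $z^*$ from above, and Proposition 1 gives the lower bounds. ∎

For example, case 1 covers a normal density truncated to at most $\kappa\ge1$ standard deviations from its centre when $p\ge\kappa^2+2$. It also covers a shifted and scaled beta density with parameters $\alpha,\beta\ge1$ when $p\ge\max\{3,\alpha+\beta\}$.

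The limits of Theorem 2 are shown by a staircase function with two steps.

**Proposition 3.** *Let $p\ge3$ be an integer, and let $Z$ have a nonincreasing density on $[0,T]$ and mean $\bar z$. For the law of $X=1/p+\eta(Z-\bar z)$,*

$$\liminf_{\eta\downarrow0}\frac{z^*}{z_{BJ}}\ge1+\frac{\Pr(Z>p\bar z)}{p-1}.$$

*Proof.* Put $a=1/p-\eta\bar z$, which exceeds $1/(p+1)$ for small $\eta$. Let $f$ be $0$ below $a$, equal to $1/p$ on $[a,1-(p-1)a]$, and equal to $1/(p-1)$ above that interval. A bin holds at most $p$ items of length at least $a$, and if it holds $p$ of them, all lie in the interval. So $f$ is a DFF, and

$$z^*\ge\frac1p+\frac{\Pr(Z>p\bar z)}{p(p-1)}.$$

It remains to show $\limsup \mathbb E f_{BJ,1}(X;C)\le1/p$ along any sequence of pairs $(\eta,C)$ with $\eta\to0$. If $C\to\infty$, this follows from $f_{BJ,1}(x;C)\le Cx/\lfloor C\rfloor$. Passing to a subsequence, we may otherwise write $C=K+1-\varepsilon$, with a fixed integer $K\ge1$ and a convergent $\varepsilon\in(0,1]$. There are three cases.

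1. The limit of $\varepsilon$ is positive. The functions are then uniformly Lipschitz, and their values at $1/p$ are at most $1/p$.

2. $\varepsilon\to0$ and $p\nmid K+1$. Then eventually $f_{BJ,1}(X;C)=\lfloor(K+1)/p\rfloor/K\le1/p$.

3. $\varepsilon\to0$ and $K+1=ip$. Then eventually
$$Kf_{BJ,1}(X;C)=i-\min\{1,Y\}_+,\qquad Y=\frac1p+s(\bar z-Z),\quad s=\frac{C\eta}{\varepsilon}.$$
It suffices to prove $\mathbb E\min\{1,Y\}_+\ge1/p$. If $s\bar z\le1-1/p$, then $Y\le1$ and this follows from $\mathbb EY=1/p$. Otherwise, on the event $Z\le\bar z$ we have
$$\min\{1,Y\}_+\ge\frac1p+\Big(1-\frac1p\Big)\Big(1-\frac Z{\bar z}\Big).$$
Since the density is nonincreasing, $\Pr(Z\le\bar z)\ge1/2$ and $\mathbb E(Z\mid Z\le\bar z)\le\bar z/2$. The expectation is therefore at least $(p+1)/(4p)\ge1/p$. ∎

**Corollary 2.** *Fix $p\ge3$ and $k\ge1$. The equality $z^*=z_{BJ}$ holds for all densities in $\mathcal K_k$ with this $p$ if and only if $p\ge k+2$. Over log-concave densities with this $p$,*

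$$\frac{e^{-p}}{p-1}\le\sup\left(\frac{z^*}{z_{BJ}}-1\right)\le pe^{1-p}.$$

*Over densities that are monotone on their support, the supremum is at least $1/(2p(p-1))$.*

*Proof.* Combine Theorem 2 with Proposition 3 for three choices of $Z$. The density proportional to $(1-z)^k$ on $[0,1]$ has $\bar z=1/(k+2)$, so $\Pr(Z>p\bar z)>0$ when $p<k+2$. For the truncated exponential, this probability tends to $e^{-p}$ as $T\to\infty$. Finally, let $Z$ be uniform on $[0,1]$ with probability $1/p$ and uniform on $[0,\delta]$ otherwise. The probability then tends to $1/(2p)$ as $\delta\to0$. ∎

## 4 Uniformly distributed lengths

Fix integers $1\le h\le j<L$, and draw $n$ lengths independently and uniformly from $\{h,\dots,j\}$. Items of length $L$ could also be allowed, since they fill their own bins. Let $w_n$ be the expected unused space in an optimal integer packing.

A pattern is *perfect* if its lengths sum to $L$. Let $\Lambda$ be the cone generated by the perfect patterns on $\{h,\dots,j\}$, and let $\mathbf 1$ be the all-ones demand. By a theorem of Courcoubetis and Weber [3] (see also [2]), $w_n$ is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$ according as $\mathbf 1$ lies in the interior of $\Lambda$, on its boundary, or outside it.

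A demand lies in $\Lambda$ exactly when $z^*=S/L$. If $\mathbf 1\in\Lambda$, it lies on the boundary exactly when there is a nonzero *supporting vector*. This is a vector $e$ whose sum over every perfect pattern is at most zero, and which satisfies $\sum_xe(x)=0$. The next lemma controls these vectors.

**Lemma 5.** *Let $d$, $q$ and $r$ be as in Lemma 2. Suppose that $e:\{0,\dots,m\}\to\mathbb R$ has sum at most zero on every $(q,r)$-pattern in this interval, and that $\sum de=0$. Then $e$ is a multiple of $x-r/q$, unless $q=3$, $m=2$ and $d$ is constant.*

*Proof.* It suffices to show that $e$ is affine. We use induction on $m$, the cases $m\le1$ being trivial. Write $d=\alpha\sigma+d'$ as in Lemma 2. Since $d'$ is mixable, $e$ sums to zero on every pattern in $\sigma$, and $\sum d'e=0$.

If $r=m$, compare the triples $(x+1,m-x-1,0)$ and $(x,m-x-1,1)$. This gives $e(x+1)-e(x)=e(1)-e(0)$. The case $r=(q-1)m$ is symmetric, so assume $m<r<(q-1)m$.

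If $d'=0$, then $\sigma$ is affine. Hence $4=\sigma(0)+\sigma(m)=(q-2)m+2$, and we are in the excluded case. Otherwise $d'$ is positive on $\{1,\dots,m-1\}$.

Suppose that $d'$ is of the excluded type. Then $q=3$. The value $m=3$ would force $r\in\{3,6\}$, so $m=4$ and $r=6$. The patterns $(0,2,4)$, $(1,1,4)$, $(0,3,3)$ and $(1,2,3)$ all have $e$-sum zero, and these four equations make $e$ affine.

In the remaining cases, induction lets us subtract a multiple of $x-r/q$ so that $e=0$ on the support of $d'$. Then

$$\sigma(0)e(0)+\sigma(m)e(m)=0. \tag{5}$$

We are done if that support contains an endpoint. If it does not and $m=2$, then $r=q$ and $\sigma(0)=\sigma(2)$, so $e$ is affine. Now let $m\ge3$.

If $m\nmid r$, compare $P_0$ with a pattern $P_y$ for which $y\not\equiv0,r\pmod m$. Their endpoint entries differ by a single $0$ or a single $m$. So one of $e(0),e(m)$ vanishes, and by (5) both do.

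If $m\mid r$, comparing $P_0$ with $P_1$ gives $e(0)+e(m)=0$. Together with (5), this suffices unless $r=qm/2$. In that case $q\ge4$, so $q-1\le r\le(q-1)(m-1)$. Some pattern therefore consists of one $0$ and $q-1$ interior points, which gives $e(0)\le0$. By reflection $e(m)\le0$, and both vanish. ∎

For the demand $\mathbf 1$ the quantities of Section 2 are

$$N=j-h+1,\qquad p=\Big\lfloor\frac{2L}{h+j}\Big\rfloor,\qquad u_0=(p+1)N\Big(1-\frac{p(h+j)}{2L}\Big).$$

Put $\theta=\operatorname{frac}(u_0)$ and

$$\Delta:=\frac{u_0L}{p+1}-\lambda(u_0)=u_0\Big(\frac L{p+1}-h-\frac{u_0-1}2\Big)-\frac{\theta(1-\theta)}2 .$$

**Theorem 3.** *Let the lengths be uniform on $\{h,\dots,j\}$, with $1\le h\le j<L$.*

**A.** *Let $j\le L/2$. Then $w_n=\Theta(n)$ if $\Delta<0$, and $w_n=O(1)$ if $\Delta>0$. If $\Delta=0$, then $w_n=\Theta(\sqrt n)$ in the following two cases, and $w_n=O(1)$ otherwise:*

- *$u_0=0$, $N\ge2$, and at least one of $(p+1)h>L$ and $(p-1)j<L$ holds;*
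- *$N\ge3$ and $1\le u_0\le N-1$.*

**B.** *Let $j>L/2$. Then $w_n=\Theta(n)$ if $h+j>L$, and $w_n=\Theta(\sqrt n)$ if $h+j=L$. If $h+j<L$, the class is the one that A gives for $\{h,\dots,L-j-1\}$, except that $O(1)$ becomes $\Theta(\sqrt n)$ when $L-j<2h$.*

*Proof.* **A.** By Theorem 1, $\mathbf 1\in\Lambda$ if and only if $u_0\le u^*$, that is, $\Delta\ge0$. Assume this, and let $e$ be a supporting vector. Whenever $\mathbf 1=d_1+d_2$ with $d_1,d_2\in\Lambda$, we have $\sum d_1e=\sum d_2e=0$.

*Case 1: $\Delta>0$.* The complement of the lowest part of mass $u_0$ has mean above $L/p$, so $p\ge3$. Lemma 1 gives pieces $d_1=\min\{1,\ell\}_+$ and $d_2=\mathbf 1-d_1$, with means $L/(p+1)$ and $L/p$. Here $\ell$ is strictly decreasing and $d_1$ is not a lowest part. Hence $0<d_1<1$ at two or more points, and neither piece is constant on its support.

By Lemma 5, $e$ is a multiple of $x-L/(p+1)$ on one support and a multiple of $x-L/p$ on the other. The supports share two points, so $e=0$.

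*Case 2: $u_0=0$.* The mean is $L/p$. For $N=1$ clearly $e=0$, so let $N\ge2$, which implies $p\ge3$. The function $x-L/p$ sums to $L(1-i/p)$ on a perfect pattern with $i$ items. If $(p+1)h>L$ or $(p-1)j<L$, this function or its negative is a nonzero supporting vector.

Otherwise there are perfect patterns with $p+1$ and with $p-1$ items, and Lemma 5 gives $e=0$. The excluded case of that lemma can occur here only for $h=1$, $j=3$, $L=6$. There every length divides $L$, so $e\le0$ and again $e=0$.

*Case 3: $\Delta=0<u_0$.* Let $d_1$ be the lowest part of mass $u_0$, and $d_2$ its complement. Their means are $L/(p+1)$ and $L/p$, so $N\ge2$.

If $u_0<1$, then $h=L/(p+1)$ and $e(h)=0$. The piece $d_2$ is nonconstant and has full support, and $p\ge3$. Lemma 5 gives $e=0$. If $u_0>N-1$, argue in the same way with $j=L/p$ and $d_1$. If $N=2$ and $u_0=1$, both pieces are single points and $e=0$.

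There remains $N\ge3$ with $1\le u_0\le N-1$. We can choose a real number $\tau\in(L/(p+1),L/p)$ such that $d_1$ lies in $[h,\tau]$ and $d_2$ lies in $[\tau,j]$. With $g_C$ from (2) and $C=L/\tau$, put

$$e(x)=\min\{g_C(x),1/p\}-x/L .$$

The minimum is at most $f_{BJ,1}(x/L;C)$, and $\sum e=0$ by (3). So $e$ is a supporting vector. It has only two real zeros, hence it is nonzero.

**B.** If $h+j>L$, no perfect pattern contains $j$, so $\mathbf 1\notin\Lambda$. If $h\le L-j<2h$, the only perfect pattern containing $j$ is $(j,L-j)$. The vector with value $1$ at $j$, value $-1$ at $L-j$ and zeros elsewhere then shows that $\mathbf 1$ is not interior. This settles $h+j=L$, where pairing gives $\mathbf 1\in\Lambda$.

Let $h+j<L$, and call $\{h,\dots,L-j-1\}$ the core. The other lengths form a symmetric block, which does not affect $z^*-S/L$. Thus $\mathbf 1\in\Lambda$ exactly when the core demand lies in its own cone. The same holds after small changes of the core demands. So if $\mathbf 1$ is interior, the core demand is interior too.

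Conversely, suppose that the core demand is interior and $L-j\ge2h$. A supporting vector $e$ vanishes on the core and satisfies $e(x)+e(L-x)=0$ on the block. The core contains $\{h,\dots,2h-1\}$, so every integer from $h$ on is a sum of core lengths. Each $x$ in the block can therefore be completed to a perfect pattern by core items. This gives $e(x)\le0$, and hence $e=0$. ∎

**Example.** Test class 3c of [13] has lengths $35,\dots,100$ and $L=150$. With unit demands the core is $\{35,\dots,49\}$, for which $p=3$, $u^*=6$ and $t=41$. Hence $C=150/41$ is optimal, and $z^*=30$ while $S/L=29.7$. For 1000 uniformly drawn items, this fixed parameter improves the material bound by about $4.5$ bins in expectation. The parameter search reported in [13, Table 1] gained about $1.0$ on average.

## 5 Conclusion

For consecutive integer lengths with $R$-concave demands and $p\ge3R$, the Gilmore–Gomory bound has a closed form and is attained by a single Burdett–Johnson function. For densities with $p\ge3$, the family is exact throughout $\mathcal K_k$ precisely when $p\ge k+2$, and it loses only an exponentially small fraction under log-concavity. The discrete decomposition also yields the order of the optimal waste for every uniform distribution on an interval of integers.

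Theorem 1 concerns the linear relaxation. We have not determined whether rounding up its value always gives the integer optimum on these instances. The best coefficient of $R$ in its hypothesis, which lies between $2$ and $3$, also remains open.
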